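# A signal-to-noise threshold for filtering under observation uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an unstable linear process whose dynamics are known, while the observation density is known only up to a conditional Kullback-Leibler tolerance. We determine the least signal-to-noise ratio with which some sensor and some filter keep the worst-case error bounded in mean square. The result covers every unstable plant, number of outputs and tolerance, and all causal nonlinear designs. The threshold depends on the plant only through its topological entropy and its spectral radius. For small tolerances it is given by Shannon's sphere-packing exponent. Two further effects have no counterpart when the sensor model is exact: plants of equal entropy can have different thresholds, and intermittent sensing can lower the required ratio. Finally, we solve the version in which the tolerance accumulates over time.

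**Keywords:** Robust filtering; Kullback-Leibler divergence; Data-rate theorem; Minimax game.

## 1 Introduction

In minimax filtering, a hostile player chooses the actual model from a ball around the nominal one. The ball can be imposed at each step, using the Kullback-Leibler (KL) divergence [1] or the Wasserstein distance [2]. Yi and Zorzi [3] placed a KL ball around the observation density alone, motivated by the cost of accurate sensors. As in [4], their stability analysis fixes the sensor and gives a sufficient bound on the tolerance for one particular filter.

This suggests asking how good a sensor must be for *any* filter to withstand a given tolerance. At zero tolerance the answer is the data-rate theorem [5,6,7]. Let $h$ be the sum of the logarithms of the moduli of the unstable eigenvalues. With $m$ Gaussian outputs, the threshold on the signal-to-noise ratio (SNR) is $m(e^{2h/m}-1)$. Reaching it may require nonlinear sensors when $m>1$ [8,9]. Other known thresholds concern specified stochastic channels [10], sector-bounded errors [11] and worst-case discrete channels [12]. KL-constrained sensor attacks on a given Kalman filter are studied in [13]. To our knowledge, the threshold under KL uncertainty has not been determined, even for a scalar plant.

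In this paper we determine it. Let $c$ be the tolerance and $\rho>1$ the spectral radius. The threshold is the least average of

$$\frac1\theta\Big(2c+m\ln\frac{1-\theta}{1-e^{2r}\theta}\Big)$$

over schedules of pairs $(r,\theta)$ in which $mr$ averages at least $h$ and $\ln(1/\theta)$ averages at least $2\ln\rho$. Idle steps are allowed and cost nothing. The second constraint arises because the hostile player can disconnect the sensor on a very rare event, which the filter cannot recognize.

Several ingredients come from earlier work. The elementary sensor update is a version of the Schalkwijk-Kailath recursion [14], whose connection with stabilization is explained in [15]. Zooming quantizers appear in [16], and nonlinear schemes for parallel Gaussian channels in [8]. Attenuating a signal and adding noise is the classical strategy of an informed jammer [17]. The sphere-packing exponent is due to Shannon [18], and its description by a conditional divergence to Haroutunian [19]. Exponents of feedback block codes with limited peak energy were studied in [20,21]. The separate roles of rate and reliability were identified by Sahai and Mitter [10]. The main new steps are a hostile model that combines attenuation with hidden forgery within the conditional tolerance, and a sensor that matches the resulting bound.

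The paper is organized as follows. Section 2 states the problem. Section 3 constructs the sensor and the least favorable model. Section 4 evaluates the stability threshold, and Section 5 gives examples. Section 6 treats a cumulative tolerance, and Section 7 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $\sigma_1(K)\ge\sigma_2(K)\ge\dots$ are the singular values of $K$. $D(\cdot\|\cdot)$ is the KL divergence and $I(\cdot\,;\cdot)$ is mutual information. We write $X_t=(x_0,\dots,x_t)$ and $Y_t=(y_0,\dots,y_t)$.

## 2 Problem formulation

Consider the state process

$$x_{t+1}=Ax_t+\epsilon_t,\qquad x_0\sim\mathcal N(\hat x_0,P_0),\tag{1}$$

where $x_t\in\mathbb R^n$, $P_0>0$, and $\epsilon_t$ is white Gaussian noise with covariance $Q\ge0$, independent of $x_0$. Its law is denoted by $p$. Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, assume $\rho:=|\lambda_1|>1$, and put

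$$h_i=\max\{0,\ln|\lambda_i|\},\qquad h=\sum_i h_i,\qquad \ell=\ln\rho .$$

A *design* consists of a sensor $u_t=f_t(X_t,Y_{t-1})\in\mathbb R^m$ and a filter $g_t(Y_t)\in\mathbb R^n$, both measurable. The nominal observation is $y_t=u_t+\varepsilon_t$, with the noise covariance normalized to the identity. Its density is therefore $\psi_t=\mathcal N(u_t,I_m)$. An actual *model* has the form

$$p(dX_T)\prod_{t=0}^{T}\tilde\psi_t(y_t\,|\,X_t,Y_{t-1})\,dy_t .\tag{2}$$

Let $d_t=D(\tilde\psi_t\|\psi_t)$, which is a function of $(X_t,Y_{t-1})$. For $c>0$, the ambiguity set is

$$\mathcal B(c)=\big\{\text{models (2) such that }\tilde{\mathbb E}[d_t\,|\,Y_{t-1}]\le c\ \text{ a.s. for all }t\big\}.\tag{3}$$

This is the constraint of [3], with two conventions. The actual density may depend on the same variables as the sensor. Also, $\tilde\psi_t$ must integrate to one for each value of these variables, whereas the game solved in [3] normalizes only the joint density. Our normalization leaves the law of the state unchanged.

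A design is *resilient* if $\sup_{\mathcal B(c)}\sup_t\tilde{\mathbb E}\|x_t-g_t\|^2<\infty$. Its SNR is

$$s=\limsup_{T\to\infty}\ \sup_{\mathcal B(c)}\ \frac1T\sum_{t<T}\tilde{\mathbb E}\|u_t\|^2 .$$

Put $v_t=y_t-u_t$. For $\varphi\ge0$, the Donsker-Varadhan inequality reads

$$\tilde{\mathbb E}[\varphi(v_t)\,|\,X_t,Y_{t-1}]\le d_t+\ln\mathbb E\,e^{\varphi(\varepsilon)},\qquad\varepsilon\sim\mathcal N(0,I_m),\tag{4}$$

where $\varphi$ may depend on $(X_t,Y_{t-1})$. Taking $\varphi(v)=\|v\|^2/4$ gives

$$\tilde{\mathbb E}\|v_t\|^2\le4\,\tilde{\mathbb E}d_t+2m .\tag{5}$$

**The meaning of the SNR.** Subtracting a function of $Y_{t-1}$ from $y_t$ changes neither the available information nor the divergence. Hence the sensor $Cx_t$ of [3] is equivalent to $u_t=C(x_t-\hat x_t)$, where $\hat x_t$ is any predictor. In that case $s$ is the worst-case output prediction error in units of the nominal noise.

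Some limit on the signal is needed, since by (5) any stable linear observer is resilient for every $c$. A hard limit $\|u_t\|\le U$, however, makes resilience impossible. To see this, let the outputs be produced, with probability $w$, by an independent copy of the nominal system. The posterior probability of this event remains $w$, so the conditional divergence is at most $2wU^2$. On this event the error diverges. We therefore limit the mean square of the signal.

**Problem 1.** Find the infimum $s^\star(c)$ of the SNR over all resilient designs.

## 3 Resilient sensor and least favorable model

An *active mode* is a pair $(r,\theta)$ with $r\ge0$ and $0<\theta<e^{-2r}$. Its cost is

$$\Psi_c(r,\theta)=\frac{2c+m\,\phi(r,\theta)}{\theta},\qquad\phi(r,\theta)=\ln\frac{1-\theta}{1-e^{2r}\theta}.$$

The *idle mode* is $(0,1)$, with $\Psi_c(0,1)=0$. Define

$$\mathcal S(c)=\inf\big\{\mathbb E\,\Psi_c(r,\theta)\ :\ m\,\mathbb E\,r\ge h,\ \ \mathbb E\ln(1/\theta)\ge2\ell\big\},\tag{6}$$

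where the infimum is over finitely supported distributions on the modes. By Carathéodory's theorem four modes suffice, so (6) is finite dimensional. We will prove that $s^\star(c)=\mathcal S(c)$.

The sensor keeps a vector $\xi$ of real registers. To *serve* register $i$ on output $j$ in the active mode $(r,\theta)$ means to set

$$u_{t,j}=\sqrt k\,\xi_i,\qquad\xi_i^+=e^r\big(\xi_i-\sqrt k\,y_{t,j}\big),\qquad k=\frac{1-e^{-2r}}{1-\theta}\in[0,1).\tag{7}$$

At each step at most $m$ distinct registers are served, on distinct outputs. The other registers are unchanged and the other entries of $u_t$ are zero. Nothing is served in the idle mode.

Suppose a register is served repeatedly, at rates $r$ whose sum is $G$. Iterating (7) gives

$$\xi_i^{\rm final}=e^{G}\big(\xi_i^{\rm initial}-\hat\xi_i\big),\tag{8}$$

where $\hat\xi_i$ is a linear combination of the outputs used, with coefficients in $[0,1]$.

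**Lemma 2.** *Let the registers, their assignment and the active mode be functions of $(X_t,Y_{t-1})$. Under any model,*

$$\|u_t\|^2+\tilde{\mathbb E}\big[\|\xi^+\|^2\,|\,X_t,Y_{t-1}\big]\le\|\xi\|^2+\frac{2d_t+m\phi(r,\theta)}{\theta},\tag{9}$$

*and $\|\xi^+\|\le\|\xi\|+e^r\|v_t\|$.*

*Proof.* A served register satisfies $\xi_i^+=a-bv_{t,j}$, with $a=e^r(1-k)\xi_i$ and $b=e^r\sqrt k$. The definition of $k$ gives

$$1-\theta b^2=e^{2r}(1-k)=e^{-\phi}.$$

In particular $e^r(1-k)\le1$, which proves the second claim. Moreover,

$$\frac2\theta\ln\mathbb E\,e^{\theta(a-b\varepsilon_j)^2/2}=\frac{a^2}{1-\theta b^2}-\frac{\ln(1-\theta b^2)}\theta=(1-k)\xi_i^2+\frac\phi\theta .$$

Apply (4) to $\theta/2$ times the sum of the squared served registers after the update. Since $u_{t,j}^2=k\xi_i^2$ and $\phi\ge0$, we obtain (9). ∎

We now describe the design. Take a periodic sequence of modes $(r_t,\theta_t)$ such that

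$$m\bar r>h,\qquad\overline{\ln(1/\theta)}>2\ell,\tag{10}$$

where a bar denotes the mean over one period. Choose *fast rates* $r_t'\ge r_t$, with the same period, such that $(r_t',\theta_t)$ is a mode and $\bar r'>\ell$. Fix $\zeta>0$ with $h+2n\zeta<m\bar r$ and $\ell+2\zeta<\bar r'$, and fix an integer $J>3\ell/\zeta$. Let $N$ be a multiple of the period, and put

$$\Lambda=\|A^N\|,\qquad M=\lceil e^{N(h+\zeta)/m}\rceil .$$

Yamamoto's theorem [22] states that $\sigma_i(A^N)^{1/N}\to|\lambda_i|$ for each $i$. It yields three facts for all large $N$.

**(a)** There is a map from the grid $\{0,\frac1M,\dots,\frac{M-1}M\}^m$ into the unit ball of $\mathbb R^n$ such that every $e$ in the ball has an image point $e'$ with $\|A^N(e-e')\|\le\frac12$.

Indeed, use the right singular vectors of $A^N$ as coordinates. Cut $[-1,1]^n$ into at most $\prod_i(1+4\sqrt n\,\sigma_i(A^N))\le M^m$ boxes whose images under $A^N$ have diameter at most $\frac12$. Choose a point of the ball in each box that meets it.

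**(b)** In $JN$ steps, $n$ registers can be served at the fast rates with totals $G_i$ satisfying $\sigma_i(A^{JN})e^{-G_i}\le e^{-\zeta JN}$.

Indeed, let these steps consist of $K$ periods, and put $K_i=\lceil K(h_i+2\zeta)/\bar r'\rceil$. Then $K_i\le K$ and $\sum_iK_i\le mK$. Following McNaughton's rule [23], list the pairs (output, period) one output after another, and give $K_i$ consecutive pairs to register $i$. No register receives two outputs in the same period, and $G_i\ge JN(h_i+2\zeta)$.

**(c)** $\Lambda\ge N\ge4$, $\quad e^{N\bar r}\ge2MN^4$, $\quad e^{N\bar r'}\ge6N\Lambda$, $\quad e^{\zeta JN}\ge3N^4\Lambda^3$.

Finally, fix a scale $\eta\in(0,1]$. Time is divided into *short* blocks of length $N$ and *long* blocks of length $JN$. The first block is short.

---

**Algorithm 1.** One block of length $L$ starting at time $t$.

**Input:** the prediction $\hat x_t$. The sensor forms $e=\eta(x_t-\hat x_t)$.

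1. In a short block with $\|e\|\le1$ (a *coded* block), the sensor loads $m$ registers with the grid point for $e$ given by (a). It serves them at the scheduled rates $r$.
2. In a short block with $\|e\|>1$ (an *alarm* block), it loads one register with $\max\{N^3,\|e\|/\Lambda\}$ and serves it at the fast rates.
3. A short block is *quiet* if all its output vectors have norm at most $N$. In that case the filter computes $\hat\xi$ as if the block were coded, rounds it to the grid, and takes the corresponding point of the ball as $\hat e$. The next block is short. If the block is not quiet, then $\hat e=0$ and the next block is long.
4. In a long block, let $V$ be the matrix of right singular vectors of $A^{JN}$. The sensor loads $\Lambda^{-3}V^\top e$ and serves it as in (b). The filter sets $\hat e=\Lambda^3V\hat\xi$. The next block is short.

**Output:** $g_{t+i}=A^i\hat x_t$ for $0\le i<L$, and $\hat x_{t+L}=A^L(\hat x_t+\hat e/\eta)$.

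---

Both sides know the block lengths, since these depend only on past outputs. The filter is not told whether a short block is coded or an alarm.

**Theorem 3.** *For every $c>0$, $s^\star(c)\le\mathcal S(c)$.*

*Proof.* Take a distribution feasible in (6). Mix in a small weight of a mode with $r>h$, and then perturb the weights to rational numbers. This gives a periodic sequence satisfying (10), with mean cost $\bar\Psi$ as close to $\mathcal S(c)$ as desired. We analyze Algorithm 1 for this sequence. Constants $\kappa$ below do not depend on $N$, $\eta$, $T$ or the model. Constants $\kappa_N$ may depend on $N$.

*Step 1: consecutive blocks.* Let $\alpha_j$ and $\omega_j$ be the norms of the register vector at the start and at the end of block $j$. The next scaled error is $z+\eta W_j$, where $z=A^L(e-\hat e)$ and $W_j=\sum_{i<L}A^{L-1-i}\epsilon_{t+i}$. We claim that

$$\alpha_{j+1}\le\frac{\alpha_j+\omega_j}N+\sqrt m+2+3N^3\eta\|W_j\| .\tag{11}$$

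We have $\mathbf 1\{\|z+\eta W_j\|>1\}\le\mathbf 1\{\|z\|>\frac12\}+2\eta\|W_j\|$. Hence, if block $j+1$ is short,

$$\alpha_{j+1}\le\sqrt m+\Gamma+3N^3\eta\|W_j\|,\qquad\Gamma:=N^3\,\mathbf 1\{\|z\|>\tfrac12\}+\|z\|/\Lambda .$$

There are four cases for block $j$, in which we use (8) and (c).

- *Coded and quiet.* If the grid point is recovered, then $\|z\|\le\frac12$ and $\Gamma\le\frac12$. Otherwise $\omega_j\ge e^{N\bar r}/(2M)\ge N^4$ and $\|z\|\le2\Lambda$, so $\Gamma\le\omega_j/N+2$.
- *Alarm and quiet.* For the alarm register, $|\hat\xi|\le N^2\le\alpha_j/2$. Thus $\omega_j\ge e^{N\bar r'}\alpha_j/2$. Also $\|z\|\le2\Lambda\|e\|\le2\Lambda^2\alpha_j$. Hence $\Gamma\le3\Lambda\alpha_j\le\omega_j/N$.
- *Long.* By (b), $\|z\|\le\Lambda^3e^{-\zeta JN}\omega_j$. Hence $\Gamma\le3N^3\|z\|\le\omega_j/N$.
- *Short and not quiet.* Here $\|z\|\le\Lambda\max\{1,\Lambda\alpha_j\}$. The next block is long, so $\alpha_{j+1}\le\Lambda^{-3}\|z\|+\eta\|W_j\|\le1+\alpha_j/N+\eta\|W_j\|$.

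This proves (11).

*Step 2: resilience.* By Lemma 2, $\omega_j\le\alpha_j+\kappa\sum\|v_t\|$, where the sum is over block $j$. Thus (11) gives

$$\alpha_{j+1}\le\tfrac12\alpha_j+\kappa_N\sum(1+\|v_t\|+\|\epsilon_t\|).$$

Every block has length at most $JN$ and satisfies $\|e\|\le1+\Lambda^3\alpha_j$. Therefore

$$\eta\|x_t-g_t\|\le\kappa_N\Big(1+\|x_0-\hat x_0\|+\sum_{i<t}2^{-(t-i)/(JN)}(\|v_i\|+\|\epsilon_i\|)\Big).\tag{12}$$

Minkowski's inequality and (5) show that the design is resilient. The same estimates show that all registers are square integrable.

*Step 3: the SNR.* Let $B\le T/N$ be the index of the block containing time $T-1$, counting from zero. Let $F$ be the number of times $t<T$ that lie in alarm or long blocks. Sum (9) over the active steps. Since $\theta_t$ is deterministic and $\tilde{\mathbb E}d_t\le c$,

$$\sum_{t<T}\tilde{\mathbb E}\|u_t\|^2\le\sum_{t<T}\Psi_c(r_t,\theta_t)+\tilde{\mathbb E}\Big[\sum_{j\le B}\alpha_j^2-\sum_{j<B}\omega_j^2+\kappa F\Big].\tag{13}$$

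An alarm block has $\alpha_j\ge N^3$. A long block follows a short block containing an output of norm greater than $N$. Hence

$$F\le N^{-5}\sum_{j\le B}\alpha_j^2+\frac{2J}N\sum_{t<T}\big(\|u_t\|^2+\|v_t\|^2\big).$$

Squaring (11) and using $N\ge4$ gives $\alpha_{j+1}^2\le\frac14(\alpha_j^2+\omega_j^2)+\kappa+\kappa_N\eta^2\|W_j\|^2$. Summing over $j<B$, we get

$$3\sum_{j\le B}\alpha_j^2-\sum_{j<B}\omega_j^2\le4\alpha_0^2+\frac{\kappa T}N+\kappa_N\eta^2\sum_{t<T}\|\epsilon_t\|^2 .$$

Substitute these two bounds into (13), with $N$ large, and use (5). The result is

$$(1-\kappa/N)\,s\le\bar\Psi+\kappa/N+\kappa_N\eta^2 .$$

It remains to take $N$ large and then $\eta$ small. ∎

If $h\ge m\ell$, one may take $r'_t=r_t$ and use only long blocks. Then (11) still holds and the term $\kappa F$ in (13) is absent, so linear designs suffice.

We turn to the hostile player. Fix an arbitrary design, and let $\theta_t\in(0,1]$ be functions of $Y_{t-1}$. The *attenuating model* $\mathbb P^\circ$ is defined recursively by

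$$\bar u_t=\mathbb E^\circ[u_t\,|\,Y_{t-1}],\qquad s_t=\mathbb E^\circ\big[\|u_t-\bar u_t\|^2\,|\,Y_{t-1}\big],\qquad\nu_t=1+\theta_t(1-\theta_t)\frac{s_t}m,$$

$$\psi_t^\circ=\mathcal N\big(\bar u_t+(1-\theta_t)(u_t-\bar u_t),\ \nu_tI_m\big),$$

provided that $\mathbb E^\circ\|u_t\|^2<\infty$ at each step. For this model, define $r_t$ by

$$e^{2r_t}=\frac{1+(1-\theta_t)s_t/m}{\nu_t}.$$

**Lemma 4.** *The pair $(r_t,\theta_t)$ is a mode, and $\phi(r_t,\theta_t)=\ln\nu_t$ when $\theta_t<1$. Moreover,*

$$2\,\mathbb E^\circ[d_t\,|\,Y_{t-1}]=\theta_ts_t-m\ln\nu_t,\tag{14}$$

*and, with $\kappa$ depending only on (1),*

$$m\sum_{t<T}\mathbb E^\circ r_t\ge hT-\kappa-\kappa\ln\big(1+\mathbb E^\circ\|x_{T-1}-g_{T-1}\|^2\big).\tag{15}$$

*Proof.* We have $r_t\ge0$ and $1-e^{2r_t}\theta_t=(1-\theta_t)/\nu_t$, which gives the first statement. By the formula for the divergence between Gaussian densities, the left side of (14) equals $\theta_t^2s_t+m(\nu_t-1-\ln\nu_t)$. This equals the right side.

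Given $Y_{t-1}$, the covariance of $y_t$ has trace $(1-\theta_t)^2s_t+m\nu_t=m+(1-\theta_t)s_t$. Given also $X_{T-1}$, the vector $y_t$ is Gaussian with covariance $\nu_tI_m$. The chain rule and the Gaussian maximum entropy bound give

$$I(X_{T-1};Y_{T-1})\le m\sum_{t<T}\mathbb E^\circ r_t .$$

Choose a surjective matrix $\Pi$ with $\Pi A=A_u\Pi$, where $A_u$ has exactly the eigenvalues of $A$ of modulus at least one. Adding independent noise does not decrease differential entropy. So the entropy of $\Pi x_{T-1}$ is at least that of $\Pi x_0$ plus $(T-1)h$. Its conditional entropy given $Y_{T-1}$ is at most $\kappa+\kappa\ln(1+\mathbb E^\circ\|x_{T-1}-g_{T-1}\|^2)$. The difference of these entropies is at most $I(X_{T-1};Y_{T-1})$, which proves (15). ∎

Attenuation accounts for the first constraint in (6). To obtain the second, we add a small probability of forged outputs.

**Theorem 5.** *Every resilient design has $s\ge\mathcal S(c)$.*

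*Proof.* We may assume $s<\infty$. Then $\tilde{\mathbb E}\|u_t\|^2<\infty$ for every $t$ and every model in $\mathcal B(c)$. Fix $w_0=w\in(0,1)$.

*Step 1: construction.* We build an attenuating model together with weights $w_t$ that depend on $Y_{t-1}$. At time $t$, put

$$a_t=\int\|f_t(X_t',Y_{t-1})-\bar u_t\|^2\,p(dX_t'),\qquad\Sigma_t=(1+w_t)s_t+w_ta_t .$$

If $\Sigma_t\le2c$, let $\theta_t=1$. Otherwise let $\theta_t\in(0,1)$ solve

$$\theta\Sigma_t-m\ln\big(1+\theta(1-\theta)s_t/m\big)=2c .\tag{16}$$

The left side is convex in $\theta$, vanishes at $0$ and equals $\Sigma_t$ at $1$. So the root exists and is unique. Set $w_{t+1}=\theta_tw_t$. By Lemma 4, in both cases

$$\theta_t\Sigma_t-m\ln\nu_t\le2c,\qquad\Psi_c(r_t,\theta_t)\le\Sigma_t .\tag{17}$$

Let $\pi_t$ be the density of $y_t$ given $Y_{t-1}$ under $\mathbb P^\circ$. The actual model uses a hidden label. Initially the label is *attenuating* with probability $1/(1+w)$ and *forging* otherwise, independently of the state process. At time $t$:

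- An attenuating label is kept, and $y_t$ is drawn from $\psi_t^\circ$.
- A forging label is kept with probability $\theta_t$, in which case $y_t$ is drawn from $\pi_t$. Otherwise it becomes *nominal* at once.
- A nominal label is kept forever, and $y_t$ is drawn from $\psi_t$.

Summing out the label gives a model of the form (2), in which $\tilde\psi_t$ is a mixture of $\psi_t^\circ$, $\pi_t$ and $\psi_t$. By induction, the law of $(X_t,Y_{t-1})$ restricted to the attenuating and to the forging label, just before step $t$, is respectively

$$\frac1{1+w}\,\mathbb P^\circ(dX_t,dY_{t-1})\qquad\text{and}\qquad\frac{w_t}{1+w}\,p(dX_t)\,\mathbb P^\circ(dY_{t-1}).\tag{18}$$

*Step 2: admissibility.* By (18), the posterior probabilities of these two labels given $Y_{t-1}$ are at most $1$ and $w_t$. The density $\pi_t$ has mean $\bar u_t$, so

$$2D(\pi_t\|\psi_t)=2D\big(\pi_t\|\mathcal N(\bar u_t,I_m)\big)+\|u_t-\bar u_t\|^2 .$$

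By convexity of the divergence, the first term on the right is at most $(1-\theta_t)^2s_t+m(\nu_t-1)\le s_t$. Convexity again, together with (14), (17) and (18), gives

$$2\,\tilde{\mathbb E}[d_t\,|\,Y_{t-1}]\le\theta_ts_t-m\ln\nu_t+w_t\theta_t(s_t+a_t)=\theta_t\Sigma_t-m\ln\nu_t\le2c .$$

Hence the model belongs to $\mathcal B(c)$.

This also justifies the recursion in Step 1. The construction up to time $t-1$, continued by the nominal densities, belongs to $\mathcal B(c)$. It therefore has $\tilde{\mathbb E}\|u_t\|^2<\infty$. By (18), $\mathbb E^\circ\|u_t\|^2<\infty$ and $a_t<\infty$ almost surely.

*Step 3: the SNR.* We use (18) and the inequality $\|a\|^2+w_t\|b\|^2\ge\frac{w_t}{1+w_t}\|a-b\|^2$. They give

$$(1+w)\,\tilde{\mathbb E}\|u_t\|^2\ge\mathbb E^\circ\Big[s_t+\|\bar u_t\|^2+w_t\!\int\!\|f_t(X_t',Y_{t-1})\|^2p(dX_t')\Big]\ge\mathbb E^\circ\frac{\Sigma_t}{1+w_t}.$$

Since $w_t\le w$, it follows from (17) that

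$$\mathbb E^\circ\Psi_c(r_t,\theta_t)\le(1+w)^2\,\tilde{\mathbb E}\|u_t\|^2 .\tag{19}$$

*Step 4: the two constraints.* On the event that the label is still forging after step $T-1$, the state and the outputs are independent. Hence

$$(1+w)\,\tilde{\mathbb E}\|x_{T-1}-g_{T-1}\|^2\ge\mathbb E^\circ\|x_{T-1}-g_{T-1}\|^2+\mathbb E^\circ[w_T]\operatorname{tr}\operatorname{Cov}(x_{T-1}).$$

The left side is bounded in $T$ by resilience, and $\operatorname{tr}\operatorname{Cov}(x_{T-1})\ge\sigma_n(P_0)\rho^{2(T-1)}$. Apply (15) to the first term. For the second, apply Jensen's inequality to $w_T=w\prod_{t<T}\theta_t$. We obtain

$$\frac mT\sum_{t<T}\mathbb E^\circ r_t\ge h-O(1/T),\qquad\frac1T\sum_{t<T}\mathbb E^\circ\ln(1/\theta_t)\ge2\ell-O(1/T).$$

Consider the law of $(r_t,\theta_t)$ under $\mathbb P^\circ$, with $t$ uniform on $\{0,\dots,T-1\}$. Mixing in a weight $O(1/T)$ of a fixed mode with $r>h$ makes both constraints of (6) hold.

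The vector $(r,\ln(1/\theta),\Psi_c)$ is integrable, because $2r\le\ln(1/\theta)\le\Psi_c/(2c)$. Its mean lies in the convex hull of its values, so a finitely supported distribution has the same mean. Thus (19) gives $\mathcal S(c)\le(1+w)^2s$. Let $w\to0$. ∎

## 4 Filter stability

Theorems 3 and 5 solve Problem 1.

**Corollary 6.** *For every $A$ with $\rho>1$, every $m\ge1$ and every $c>0$,*

$$s^\star(c)=\mathcal S(c).$$

*In particular, the threshold depends on the state process only through $h$ and $\rho$.*

We now evaluate (6). For $r>0$, write $\beta=e^{2r}$. The expansion

$$\Psi_c(r,\theta)=\frac{2c}\theta+m\sum_{j\ge1}\frac{\beta^j-1}j\,\theta^{j-1}\tag{20}$$

shows that $\Psi_c(r,\cdot)$ is strictly convex. It diverges at both ends of $(0,1/\beta)$. Let $\theta(r)$ be its minimizer and $S(r)$ its minimum. Then

$$c=m\,E_{\rm sp}\big(r,S(r)/m\big),\qquad E_{\rm sp}(r,a):=\tfrac12\max_{0\le\theta<1/\beta}\{\theta a-\phi(r,\theta)\}.$$

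For $a>\beta-1$ the maximizer solves $a(1-\theta)(1-\beta\theta)=\beta-1$. With $\Delta=\sqrt{1+4\beta/(a(\beta-1))}$, this gives

$$E_{\rm sp}(r,a)=\frac a{4\beta}\big(\beta+1-(\beta-1)\Delta\big)+\frac12\ln\Big(\beta-\frac{a(\beta-1)(\Delta-1)}2\Big).$$

This is Shannon's sphere-packing exponent of the Gaussian channel at rate $r$ and SNR $a$; see [18] and [24, Section 7.4].

**Theorem 7.** *The function $S(r)/r$ has a smallest minimizer $r_0\in(0,\frac12)$. Put $r_*=\max\{r_0,h/m\}$ and $\delta=h/(mr_*)$. Then*

$$s^\star(c)\ge\delta\,S(r_*),\quad\text{with equality if }\ \delta\ln\big(1/\theta(r_*)\big)\ge2\ell .\tag{21}$$

*Moreover:*

1. *If $h\ge m\ell$, and in particular if $m=1$, equality holds for every $c$.*
2. *For every $A$ and $m$, and all sufficiently small $c$,*
$$c=m\,E_{\rm sp}\big(h/m,\ s^\star(c)/m\big).$$
*Consequently $s^\star(c)=m(e^{2h/m}-1)+2\sqrt{mc\,(e^{4h/m}-1)}+O(c)$ as $c\to0$.*
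3. *Let $\chi(l)=2e\,l$ for $l\le\frac12$ and $\chi(l)=e^{2l}$ for $l\ge\frac12$. Then*
$$s^\star(c)\ge2c\,\chi\big(\max\{\ell,h/m\}\big)$$
*for every $c$, and the ratio of the two sides tends to one as $c\to\infty$.*

*Proof.* Write $\theta=\theta(r)$, which is smooth by the implicit function theorem. Stationarity and the envelope theorem give

$$S=\frac{m(\beta-1)}{(1-\theta)(1-\beta\theta)},\qquad S'=\frac{2m\beta}{1-\beta\theta}=2S+\frac{2m}{1-\theta}.\tag{22}$$

Put $x=\phi(r,\theta)$ and $b=x+2c/m=\theta S/m$. From (22), $e^x-1=(1-\theta)b$. Thus $x$ determines $\theta$, and then $r$. So the continuous map $r\mapsto x$ is injective, hence monotone. Furthermore,

$$\frac{S'}{2m}=\frac{b^2}{b+1-e^x}+\frac b{e^x-1}.$$

The first term is convex in $x$, being the square of an affine function divided by a positive concave function. The second is convex because $1/(e^x-1)$ and $x/(e^x-1)$ are convex for $x>0$. Hence $S'$ is first nonincreasing and then nondecreasing in $r$. That is, $S$ is first concave and then convex.

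On the concave part, $S-rS'\ge S(0^+)\ge2c$. On the convex part, $S-rS'$ is nonincreasing. It is positive near zero because $S(r)/r\to\infty$, and it is negative at $r=\frac12$ by (22). Its first zero $r_0$ therefore lies in $(0,\frac12)$ and in the convex part, and is the smallest minimizer of $S(r)/r$.

Let $\check S(r)=rS(r_0)/r_0$ on $[0,r_0]$ and $\check S=S$ beyond $r_0$. This function is convex and increasing, and $\check S(r)\le\Psi_c(r,\theta)$ for every mode. By Jensen's inequality, $\mathcal S(c)\ge\check S(h/m)=\delta S(r_*)$. This value is the cost of using $(r_*,\theta(r_*))$ with probability $\delta$ and the idle mode otherwise. That distribution is feasible under the condition in (21).

For item 1, we have $\delta\ln(1/\theta(r_*))>2\delta r_*=2h/m\ge2\ell$.

For item 2, take $r=h/m$ and let $c\to0$. By (20), $\theta(r)\to0$. By (22), $S-rS'\to m(\beta-1-2r\beta)<0$. So eventually $r_*=h/m$, $\delta=1$ and the condition in (21) holds. The expansion follows from (20).

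For item 3, put $l=\max\{\ell,h/m\}$. The function $\chi$ is convex and increasing, and every mode satisfies $\Psi_c\ge2c\,\chi(\frac12\ln(1/\theta))$. Every feasible distribution has $\frac12\mathbb E\ln(1/\theta)\ge l$, so Jensen's inequality gives the lower bound. For the limit, use $r=\max\{l,\frac12\}$ and a fixed $\theta<e^{-2r}$ with probability $l/r$, and the idle mode otherwise. Let $c\to\infty$, and then let $\theta\uparrow e^{-2r}$. ∎

When $h/m<r_0$ and the condition in (21) holds, the threshold is approached by a sensor that is active for a fraction $\delta<1$ of the time. Such a sensor benefits from the fact that (3) does not let the hostile player save unused tolerance.

The next result concerns the time-invariant observation model of [3], in the regime of small $Q$ considered there.

**Proposition 8.** *Let $m=1$, let $(A,C)$ be observable, and let $Q=\eta^2Q_0$. Let $s_C(\eta)$ be the infimum of the SNR over resilient designs with $u_t=Cx_t-\hat y_t(Y_{t-1})$, where the output predictor $\hat y_t$ is arbitrary. If $h\ge r_0$, then*

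$$s_C(\eta)\ge S(h)\ \text{ for all }\eta,\qquad\lim_{\eta\to0}s_C(\eta)=S(h).$$

*The limit is approached by observers with constant gain.*

*Proof.* The lower bound follows from Theorem 7. For the upper bound, write $A=\operatorname{diag}(A_u,A_s)$ and $C=[\,C_u\ \ C_s\,]$. Here $A_s$ is stable, and the $n_u$ eigenvalues of $A_u$ have modulus at least one. Fix an active mode with $r>h$, and put $q=e^{(r-h)/n_u}>1$ and $\Phi=qA_u$.

By observability, $Z=\sum_{j\ge1}(\Phi^{-j})^\top C_u^\top C_u\Phi^{-j}$ is positive definite. It satisfies $\Phi^\top Z\Phi=Z+C_u^\top C_u$. Choose coordinates in which $Z=I$ and $C_u$ is a positive multiple of the first unit row. Since $|\det\Phi|=e^r$, we get $\Phi=O\operatorname{diag}(e^r,1,\dots,1)$ with $O$ orthogonal. After a scalar change of units, $C_u=[\sqrt k,0,\dots,0]$, with $k$ as in (7).

Take $u_t=C(x_t-\hat x_t)$, $g_t=\hat x_t$ and $\hat x_{t+1}=A\big(\hat x_t+[\,C_u\ \ 0\,]^\top y_t\big)$. The unstable part $\xi_t$ of the error satisfies

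$$\xi_{t+1}=q^{-1}O\xi_t^++\epsilon_t^u,$$

where $\xi_t^+$ is obtained by applying (7) to the first entry.

The stable part contributes a term $b_t$ to $u_t$, with $\limsup_t\mathbb E\,b_t^2=O(\eta^2)$. The divergence of $\tilde\psi_t$ from $\mathcal N(C_u\xi_t,1)$ is $d_t+b_t\tilde{\mathbb E}[v_t|X_t,Y_{t-1}]+b_t^2/2$. By (5), its mean is at most $c+O(\eta)+o(1)$ as $t\to\infty$, uniformly over $\mathcal B(c)$. Lemma 2 now gives

$$\tilde{\mathbb E}(C_u\xi_t)^2+q^2\,\tilde{\mathbb E}\|\xi_{t+1}\|^2\le\tilde{\mathbb E}\|\xi_t\|^2+\Psi_c(r,\theta)+O(\eta)+o(1).$$

Since $q>1$, the design is resilient. Summing over $t$ gives $s\le\Psi_c(r,\theta)+O(\eta)$. Let $\eta\to0$, and then let $(r,\theta)\to(h,\theta(h))$. ∎

Thus the limiting minimax output prediction error does not depend on $C$. The hypothesis $h\ge r_0$ holds for all small $c$, and for every $c$ when $h\ge\frac12$.

## 5 Numerical examples

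The following values are rounded evaluations of the formulas above.

Consider first the example of [3], in which $A$ has eigenvalues $0.95$ and $1.2$, $m=2$ and $c=0.1$. Then $h=\ell=\ln1.2$, and the threshold at zero tolerance is $0.4$. We find

$$r_0\approx0.265,\qquad\theta(r_0)\approx0.224,\qquad\delta\approx0.344 .$$

Since $\delta\ln(1/\theta(r_0))\approx0.515$ exceeds $2\ell\approx0.365$, equality holds in (21), and $s^\star(0.1)\approx1.00$. The best constant mode requires $S(h/2)\approx1.21$.

Next, take $m=2$ and compare $A=\operatorname{diag}(2,2)$ with $A=\operatorname{diag}(4,0)$. Both have $h=\ln4$.

| $A$ | $c\to0$ | $c=10$ | $c\to\infty$ |
|---|---|---|---|
| $\operatorname{diag}(2,2)$ | $6$ | $106.6$ | $\sim8c$ |
| $\operatorname{diag}(4,0)$ | $6$ | between $320$ and $327.2$ | $\sim32c$ |

The bounds in the second row come from item 3 of Theorem 7 and from the constant mode $(\ln2,1/16)$. Entropy alone therefore does not determine the threshold.

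## 6 Cumulative tolerance

The constraint (3) can be relaxed so that the hostile player may move its budget in time. For a horizon $T$, allow all models with

$$\bar D_T:=\frac1T\sum_{t<T}\tilde{\mathbb E}d_t\le c .$$

Call a design resilient if $\frac1T\sum_{t<T}\tilde{\mathbb E}\|x_t-g_t\|^2$ is bounded uniformly over $T$ and over these models. Let $V_T(c)$ be the supremum of $\frac1T\sum_{t<T}\tilde{\mathbb E}\|u_t\|^2$ over the same models. Let $s^\star_{\rm cum}(c)$ be the infimum of $\limsup_TV_T(c)$ over resilient designs.

**Theorem 9.** *Let $\theta_{\max}=\min\{e^{-2h/m},\rho^{-2}\}$. For every $c>0$,*

$$s^\star_{\rm cum}(c)=\inf_{0<\theta<\theta_{\max}}\ \frac1\theta\Big(2c+m\ln\frac{1-\theta}{1-e^{2h/m}\theta}\Big).$$

*Proof.* For the upper bound, run Algorithm 1 with a constant mode $(r,\theta)$, where $\theta<\theta_{\max}$ and $r$ is slightly larger than $h/m$. Since $\theta$ is constant, Step 3 of Theorem 3 needs only $\bar D_T\le c$. The averaged error is bounded by (12), (5) and Young's convolution inequality.

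For the lower bound, fix a resilient design with $s=\limsup_TV_T(c)<\infty$, and let $T$ be large. A mixture of models (2) is again such a model. Also, $T\bar D_T$ is the divergence between the actual and nominal joint laws, so it is convex under mixing. Mixing with the nominal model shows that every model with $\bar D_T<\infty$ has finite power and satisfies

$$\tilde{\mathbb E}\|x_{T-1}-g_{T-1}\|^2\le\kappa T(1+\bar D_T),\tag{23}$$

with $\kappa$ independent of $T$ and of the model. Moreover, $V_T$ is concave and nondecreasing. Let $2\gamma_T\ge0$ be a supergradient at $c$. Every such model then satisfies

$$\frac1T\sum_{t<T}\tilde{\mathbb E}\|u_t\|^2\le V_T(c)+2\gamma_T(\bar D_T-c).\tag{24}$$

Applied to the nominal model, (24) shows that $\gamma_T\le V_T(c)/(2c)$, so $\gamma_T$ is bounded.

Consider the model that outputs pure $\mathcal N(0,I_m)$ noise before time $\tau$ and is nominal afterwards. Let $B_\tau$ be its value of $\sum_{t<\tau}\tilde{\mathbb E}\|u_t\|^2$. Its total divergence is $B_\tau/2$. For $\tau<T$ its total power is at least $B_{\tau+1}$, because $u_\tau$ does not depend on $y_\tau$. By (24), $B_{\tau+1}\le TV_T(c)+\gamma_TB_\tau$, and therefore

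$$B_T\le T^2V_T(c)\max\{1,\gamma_T\}^T .$$

For $\tau=T$ the outputs are independent of the state, so (23) gives $\sigma_n(P_0)\rho^{2(T-1)}\le\kappa(T+B_T)$. It follows that $\liminf_T\gamma_T\ge\rho^2$.

Now fix $\mu\in(0,1)$ and take the attenuating model with the constant parameter $\vartheta_T=(1-\mu)/\gamma_T<1$. It is well defined by induction, since finite divergence implies finite power. Let $\bar s$, $\bar r$ and $\bar\phi$ be the averages of $\mathbb E^\circ s_t$, $\mathbb E^\circ r_t$ and $\mathbb E^\circ\ln\nu_t$ over $t<T$. By (14) and (24),

$$\mu\bar s+\gamma_T(2c+m\bar\phi)\le V_T(c).$$

Thus $\bar D_T\le\bar s/2$ is bounded. By (15) and (23), $\bar r\ge h/m-o(1)$. Since $\phi$ is convex in $r$, Lemma 4 gives

$$(1-\mu)\,\Psi_c(\bar r,\vartheta_T)\le V_T(c).$$

Along a subsequence, $\vartheta_T\to\theta\in(0,\rho^{-2})$. The function $\phi$ increases in $r$ and diverges as $e^{2r}\theta\uparrow1$. Hence $\theta<e^{-2h/m}$ and $(1-\mu)\Psi_c(h/m,\theta)\le s$. Let $\mu\to0$. ∎

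If $h\ge m\ell$, the cumulative threshold follows the sphere-packing curve for every $c$. If $h<m\ell$, it follows that curve until $\theta(h/m)=\rho^{-2}$, and then continues along the tangent line

$$s^\star_{\rm cum}(c)=\rho^2\Big(2c+m\ln\frac{\rho^2-1}{\rho^2-e^{2h/m}}\Big).$$

For the first plant of Section 5, this line is approximately $2.88c+1.75$ and starts at $c\approx2.12$.

## 7 Conclusion

We have determined the SNR needed to track an unstable linear process when only the observation density is uncertain, under both a conditional and a cumulative KL tolerance. The entropy of the plant fixes the information that must survive attenuation. The spectral radius fixes how quickly the sensor must make forgery too expensive to continue.

The results concern boundedness of the error, and the error bound of our design grows as the SNR approaches the threshold. They also assume that the sensor knows the past outputs. Determining the least worst-case error at a given SNR above the threshold remains open.

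## References

[1] B. C. Levy and R. Nikoukhah. Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance. *IEEE Trans. Automat. Control*, 58, 2013.

[2] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. *NeurIPS*, 2018.

[3] S. Yi and M. Zorzi. An update-resilient Kalman filtering approach. arXiv:2504.07847, 2025.

[4] M. Zorzi and B. C. Levy. On the convergence of a risk sensitive like filter. arXiv:1503.07336, 2015.

[5] S. Tatikonda, A. Sahai and S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Automat. Control*, 49, 2004.

[6] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 2004.

[7] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control*, 52, 2007.

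[8] U. Kumar, J. Liu, V. Gupta and J. N. Laneman. Stabilizability across a Gaussian product channel: necessary and sufficient conditions. *IEEE Trans. Automat. Control*, 59, 2014.

[9] B. Han, V. Kostina, B. Hassibi and O. Sabag. Coded Kalman filtering over MIMO Gaussian channels with feedback. arXiv:2406.17196, 2024.

[10] A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inform. Theory*, 52, 2006.

[11] M. Fu and L. Xie. The sector bound approach to quantized feedback control. *IEEE Trans. Automat. Control*, 50, 2005.

[12] A. Saberi, F. Farokhi and G. N. Nair. State estimation over worst-case erasure and symmetric channels with memory. arXiv:1902.00726, 2019.

[13] C.-Z. Bai, V. Gupta and F. Pasqualetti. On Kalman filtering with compromised sensors: attack stealthiness and performance bounds. *IEEE Trans. Automat. Control*, 62, 2017.

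[14] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 12, 1966.

[15] N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Trans. Automat. Control*, 49, 2004.

[16] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 2000.

[17] T. Başar. The Gaussian test channel with an intelligent jammer. *IEEE Trans. Inform. Theory*, 29, 1983.

[18] C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 38, 1959.

[19] E. A. Haroutunian. Estimates of the error exponent for the semi-continuous memoryless channel. *Probl. Peredachi Inf.*, 4, 1968.

[20] A. D. Wyner. On the Schalkwijk-Kailath coding scheme with a peak energy constraint. *IEEE Trans. Inform. Theory*, 14, 1968.

[21] M. S. Pinsker. The probability of error in block transmission in a memoryless Gaussian channel with feedback. *Probl. Peredachi Inf.*, 4, 1968.

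[22] T. Yamamoto. On the extreme values of the roots of matrices. *J. Math. Soc. Japan*, 19, 1967.

[23] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6, 1959.

[24] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
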